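# Regional quantiles via KNN fused Lasso with several levels per subject: nearly sharp rates for heteroscedastic varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Lee and Hong estimate age- and level-dependent quantile regression coefficients by giving each subject one random quantile level and fusing along a K-nearest neighbors (KNN) graph. We determine, up to a logarithmic factor, how much is gained by giving each of $n$ subjects $m$ uniformly spread levels and choosing the graph freely.

For every weighted graph chosen without the responses, the smallest minimizer has mean absolute error at least of order $(nm)^{-2/7}+n^{-2/5}$ in some Gaussian model with a linear or quadratic mean. For $m\le n^{2/5}$, a KNN graph with $K\approx(nm)^{3/7}$ on randomly shifted grids of levels attains this rate within a factor $\log^2n$. The upper bound assumes a fixed number of bounded covariates independent of a uniform index, regular error densities, and piecewise $C^2$ coefficients. On each piece, a coefficient must be constant or have a derivative in the level that is bounded away from zero.

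Under these conditions, a penalty on first differences reaches the second-order minimax rate $n^{-2/5}$, up to logarithms, and about $n^{2/5}$ uniformly spread levels are needed for this.

**Keywords:** Fused Lasso, KNN, Lower bound, Regional quantile regression, Varying coefficients

## 1 Introduction

The effect of a risk factor on an outcome such as body mass index may change with age. It may also differ between the center and the tails of the outcome distribution. Varying-coefficient (VC) models [2] describe the first kind of change, and regional quantile regression [3] describes the second. Together they give the model
$$Y=X^\top\beta^o(T,\tau)+\epsilon(\tau),\qquad P\{\epsilon(\tau)\le0\mid X,T\}=\tau,\qquad\tau\in\Delta,\tag{1}$$
with $p$ covariates $X$, an index $T$ and an interval of levels $\Delta$.

Park, Lee and Hong [1] fit (1) by the regional quantile KNN fused Lasso (RQF). Each subject receives one random level, and the coefficients are fused along a KNN graph in the $(t,\tau)$-plane. Their bound on the mean squared error of the coefficients is $s\log(pn)/n$, where $s$ counts the nonzero true differences across edges. If one coefficient is strictly monotone in $\tau$, then $s$ is at least of order $n$, and this bound does not tend to zero.

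They also try 19 levels per subject and obtain similar pictures at a higher cost, and they suggest that regional fitting may be more efficient than fitting each level separately. We ask how accurate such a method can be with $m$ levels per subject and the best possible graph.

The closest rate results treat one level and no coefficient vector. Ye and Padilla [4], following Padilla et al. [5], obtain a bound for the quantile KNN fused Lasso in the plane that corresponds to absolute error $n^{-1/4}$, up to logarithms. On a line, Padilla and Chatterjee [6] obtain $n^{-1/3}$. They reach $n^{-2/5}$, the optimal rate for twice differentiable functions [7], by penalizing second differences. Zhang [8] gives elementwise bounds for piecewise constant signals on planar grids, and Chatterjee and Ghoshal [9] give pointwise representations on general graphs. García Trillos and Murray [10] identify the consistency and overfitting regimes of total variation on neighborhood graphs with binary responses.

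Several ideas that we use are older. The decomposition of the scalar problem into minimum cuts is standard [11,12]. Testing an order-preserving method on quadratics goes back to Korovkin [13]. The exponent $2/7$ is known in level set estimation [14], and the competition between curve length and planar noise is studied in [15]. Ishikawa [16] showed that cuts in a graph with an extra coordinate can encode convex penalties. Here the quantile level supplies that coordinate.

Under the conditions of Section 2.2, our findings are the following.

1. With $m$ uniformly spread levels per subject, no graph chosen without the responses improves on $(nm)^{-2/7}+n^{-2/5}$, even over linear and quadratic Gaussian models.
2. RQF with a growing $K$ attains this rate within $\log^2n$ for every $m\le n^{2/5}$. This covers coupled coefficients, for which no minimum cut decomposition is available, provided each is piecewise constant or piecewise smooth and strictly monotone in $\tau$.
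3. At one fixed level, no such graph improves on $n^{-1/3}$. Regional fitting therefore changes the exponent. It is worse than local fitting below about $n^{1/6}$ levels, and better above.

Section 2 defines the estimators and states the results, Section 3 illustrates them, and Section 4 lists what remains open. Proofs are in the appendices.

## 2 Varying-coefficient quantile model via fused Lasso with $m$ levels

Let $(t_i,x_i,y_i)$, $i=1,\dots,n$, be i.i.d. from (1), with $t_i$ uniform on $[0,1]$. Fix $\Delta=[\tau_-,\tau_+]\subset(0,1)$ of positive length, and put $\Omega=[0,1]\times\Delta$.

Subject $i$ receives levels $\tau_{i1},\dots,\tau_{im}$. This gives a set $V$ of $N=nm$ nodes $v=(i,k)$, located at $z_v=(t_v,\tau_v)=(t_i,\tau_{ik})$. We write $x_v=x_i$ and $y_v=y_i$. The locations and covariates form the *design*.

With $\rho_\tau(a)=a(\tau-1\{a\le0\})$, a *graph fused Lasso* $\hat\beta$ minimizes
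$$\sum_{v\in V}\rho_{\tau_v}(y_v-x_v^\top\beta_v)+\sum_{j=1}^p\sum_{\{v,v'\}}w^{(j)}_{vv'}|\beta_{jv}-\beta_{jv'}|\tag{2}$$
over $\beta_v\in\mathbb R^p$. The weights are arbitrary nonnegative measurable functions of the design.

The KNN graph joins two nodes if either is among the $K$ nearest neighbors of the other in Euclidean distance, ties included. We write $v\sim v'$ in that case. RQF is (2) with $w^{(j)}_{vv'}=N\lambda\,1\{v\sim v'\}$.

For the upper bound we use the shifted grids
$$\tau_{ik}=\tau_-+|\Delta|(k-U_i)/m,\tag{3}$$
where the $U_i$ are uniform on $[0,1]$ and independent of each other and of the data. For $m=1$, this is the scheme of [1].

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\Phi$ for the standard normal distribution function, and $\beta^o_v=\beta^o(z_v)$. The mean absolute error and the risk are
$$\mathrm{MAE}=\frac1N\sum_v\|\hat\beta_v-\beta^o_v\|,\qquad\mathcal R=E(\mathrm{MAE}\wedge1).$$
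The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $p$, $\Delta$ and the constants $L,\Lambda$ below. They never depend on $n$ or $m$. Throughout, $n$ is sufficiently large.

### 2.2 Theoretical properties

Fix $p\ge1$ and $L\ge1$.

**Assumption 1.** The vectors $(\tau_{i1},\dots,\tau_{im})$ are i.i.d. and independent of the data. A coordinate chosen at random is uniform on $\Delta$.

**Assumption 2.** The vector $x_i$ is independent of $t_i$, with $\|x_i\|\le L$ and $\lambda_{\min}(Ex_ix_i^\top)\ge1/L$. For each $\tau\in\Delta$, the density of $\epsilon_i(\tau)$ given $(t_i,x_i)$ is at most $L$, and is at least $1/L$ on $[-1/L,1/L]$.

**Assumption 3.** There is a closed set $\Gamma$, with $\partial\Omega\subset\Gamma\subset\Omega$, whose $a$-neighborhood in $\Omega$ has area at most $La$ for all $a>0$. On every component of $\Omega\setminus\Gamma$ and for every $j$:

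- (a) $\beta^o_j$ is $C^2$, and its value, gradient and Hessian have norm at most $L$;
- (b) either $\beta^o_j$ is constant, or $|\partial_\tau\beta^o_j|\ge1/L$ throughout the component.

Assumption 1 includes independent uniform levels and the grids (3). Assumption 2 needs no moments of the response. Assumption 3 permits clustered coefficients with jumps in $t$, as well as smooth heteroscedastic effects. The set $\Gamma$ need not be known.

For the lower bound, let $x_i$ be uniform on the coordinate vectors $e_1,\dots,e_p$, independently of $t_i$, and let
$$y_i=\mu(t_i)+\varepsilon_i,\qquad\varepsilon_i\sim N(0,1)\text{ independent of the design}.\tag{4}$$
Then $\beta^o_j(t,\tau)=\mu(t)+\Phi^{-1}(\tau)$. For $p=1$, this is the model with only an intercept.

With these covariates, we break ties in (2) by taking the coordinatewise smallest minimizer with entries in $[\min y_i,\max y_i]$. Appendix B shows that it exists.

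**Theorem 1.** *There is $c>0$ such that the following holds for every graph fused Lasso in model (4).*

*(a) Under Assumption 1, for every $m\ge1$ there is a function $\mu(t)=at$ or $\mu(t)=at+t^2$, with $|a|\le2$, for which*
$$\mathcal R\ge c\{(nm)^{-2/7}+n^{-2/5}\}.$$

*(b) For arbitrary nonrandom levels in $\Delta$ and $\mu(t)=t$, we have $\mathcal R\ge c(nm)^{-1/3}$.*

These models are parametric, and least squares estimates them at rate $n^{-1/2}$. The obstruction thus comes from the form of (2), and additional smoothness does not remove it.

The next theorem shows that the KNN graph nearly attains the bound in part (a).

**Theorem 2.** *Suppose that Assumptions 2 and 3 hold, that the levels are given by (3), and that $1\le m\le n^{2/5}$. Take*
$$K=\lceil(nm)^{3/7}\rceil,\qquad\lambda=\frac{\Lambda}{nmK},$$
*where $\Lambda$ is any sufficiently large constant, depending on $L$. With probability $1-O(n^{-2})$, every RQF minimizer satisfies*
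$$\mathrm{MAE}\lesssim(nm)^{-2/7}\log^2n.$$
*The same bound holds for $\int_\Omega\|\hat\beta(z)-\beta^o(z)\|\,dz$, where $\hat\beta(z)$ is the average over the $K$ nodes nearest to $z$.*

For large $L$, the models in Theorem 1(a) satisfy Assumptions 2 and 3. Taking the supremum over all models that satisfy these assumptions, with levels (3) and $m\le n^{2/5}$, we obtain
$$(nm)^{-2/7}\ \lesssim\ \inf_{\text{weights}}\ \sup_{\text{models}}\ \mathcal R\ \lesssim\ (nm)^{-2/7}\log^2n.$$
At $m=\lfloor n^{2/5}\rfloor$, the integrated error is $O(n^{-2/5}\log^2n)$. No estimator of any kind improves this exponent, because the class contains Gaussian regression with a $C^2$ mean [7].

A known tilt of the penalty removes Assumption 3(b), although the resulting estimator is no longer of the form (2).

**Corollary 1.** *If the penalty is applied to $\beta_{jv}+(L+1)\tau_v$ in place of $\beta_{jv}$, then Theorem 2 holds without Assumption 3(b).*

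## 3 Illustrations

The table gives the best attainable rates, omitting logarithms. Its first row is for the intercept-only model and combines Theorem 1(b) with [6].

| Levels per subject | Best rate over all graphs | A graph attaining it |
|---|---|---|
| One fixed level | $n^{-1/3}$ | Chain in $t$ |
| One random level | $n^{-2/7}$ | KNN, $K\approx n^{3/7}$ |
| $n^{1/6}$ shifted levels | $n^{-1/3}$ | KNN, $K\approx n^{1/2}$ |
| $n^{2/5}$ shifted levels | $n^{-2/5}$ | KNN, $K\approx n^{3/5}$ |

An example covered by Theorem 2 is the location-scale model $Y=X^\top a(T)+X^\top b(T)\varepsilon$ with independent Gaussian $\varepsilon$. Here $X$ is nonnegative, contains an intercept and satisfies Assumption 2. The functions $a_j,b_j$ are piecewise $C^2$ with finitely many jumps, and the $b_j$ are bounded below by a positive constant. A location effect such as $10+2\sin(2\pi t)$, used in the simulations of [1], is covered only by Corollary 1.

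The following heuristic explains the last row of the table. It is not used in the proofs. For $p=1$, the set $\{\hat\beta\le s\}$ lies under a curve $\tau=F(t)$. With many levels, its share of the loss is approximately proportional to $\sum_i(F(t_i)-1\{y_i\le s\})^2$, up to a constant. Its share of the penalty is approximately proportional to the length $\int(1+F'^2)^{1/2}$.

This length is a smooth, strictly convex function of the slope. RQF therefore behaves like a spline smoother of the conditional distribution function.

## 4 Conclusion

For the coefficient class considered here, the number of levels determines the best exponent of a regional fused Lasso. A suitably dense KNN graph attains that exponent, and reweighting the edges cannot improve it.

Several questions remain open. The two bounds differ by $\log^2n$. Theorem 1 does not cover weights tuned on the responses, for example by BIC. Theorem 2 does not cover fixed $K$ or growing $p$. We also have not determined the rate of the untilted estimator for a smooth coefficient that depends on $t$ but not on $\tau$.

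## Appendix A. Additional notations

The notation of this appendix is used in Section B.2. Put
$$\epsilon_v=y_v-x_v^\top\beta^o_v,\qquad\psi_v=\tau_v-1\{\epsilon_v\le0\},\qquad\delta_v=\hat\beta_v-\beta^o_v,\qquad D=\sum_v\|\delta_v\|,$$
$$R_v=\rho_{\tau_v}(\epsilon_v-x_v^\top\delta_v)-\rho_{\tau_v}(\epsilon_v)+\psi_vx_v^\top\delta_v.$$
Almost surely $\epsilon_v\ne0$. Then $R_v=(|x_v^\top\delta_v|-|\epsilon_v|)_+$ if $x_v^\top\delta_v$ and $\epsilon_v$ have the same sign, and $R_v=0$ otherwise.

Let $\nu=N/|\Omega|$ be the intensity of the nodes, and define $r$ by $\nu\pi r^2=K$. Set
$$w=\Lambda/K,\qquad h=r\log n,\qquad\gamma=(\log n/K)^{1/2}.$$
Under the conditions of Theorem 2,
$$r\asymp N^{-2/7},\qquad K\asymp r^{-3/2},\qquad mr\lesssim1.$$

For $u\in\mathbb R^V$, let $\mathrm{Pen}(u)=w\sum_{\text{edges}}|u_v-u_{v'}|$, and put $\mathrm{Pen}(\beta)=\sum_j\mathrm{Pen}(\beta_j)$. A *flow* is an antisymmetric array $\sigma$ on the edges with $|\sigma_{vv'}|\le1$. Its divergence is $\operatorname{div}\sigma_v=w\sum_{v'\sim v}\sigma_{vv'}$.

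Let $\omega(z)=\{\operatorname{dist}(z,\Gamma)-20r\}_+\le1$ and $\omega_v=\omega(z_v)$. Partition $\Omega$ into congruent rectangular *cells* $W$ with sides in $[r/10,r/5]$. We identify a cell with its nodes and put $\operatorname{osc}_W=\max_{v,v'\in W}\|\delta_v-\delta_{v'}\|$.

Since $mr\lesssim1$, a subject has $O(1)$ nodes in any set of diameter $O(r)$. Consider a sum over the nodes in such a set, with bounded terms that each depend only on the node's subject. Suppose the expected number of nonzero terms is at most $q$, where $q\ge\log n$. Bernstein's inequality, applied to subjects, gives
$$P\{|\text{sum}-E\,\text{sum}|>C(q\log n)^{1/2}\}\le n^{-100}.\tag{A1}$$
This also holds for a Poisson number of subjects, and after conditioning on or adding one or two subjects.

## Appendix B. Technical proofs

### B.1 The lower bound

**Proof of Theorem 1.** In model (4), the objective splits over $j$. We study $\hat\beta_1$. Let $V_1=\{v:x_v=e_1\}$. For $b\in\{0,1\}^n$, write $b_v=b_i$ when $v$ belongs to subject $i$, and define
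$$J_b(A)=\sum_{v\in A\cap V_1}(\tau_v-b_v)+\sum_{v\in A,\,v'\notin A}w^{(1)}_{vv'},\qquad A\subset V.$$
Submodularity of cuts gives
$$J_b(A\cup A')+J_{b'}(A\cap A')\le J_b(A)+J_{b'}(A')+\sum_{v\in(A'\setminus A)\cap V_1}(b'_v-b_v).$$
If $A$ minimizes $J_b$ and $A'$ minimizes $J_{b'}$, it follows that
$$\sum_{v\in(A'\setminus A)\cap V_1}(b'_v-b_v)\ge0.\tag{B1}$$
If also $b'\le b$, then $A\cup A'$ minimizes $J_b$. Thus $J_b$ has a largest minimizer $A(b)$, which increases with $b$. For $b=0$, we use the minimizer $A(0)=\emptyset$ instead.

Put $b_i(s)=1\{y_i\le s\}$. We have
$$\rho_\tau(y-u)=\int(\tau-1\{y\le s\})(1\{u\le s\}-1\{y\le s\})\,ds.$$
Clipping a vector $u$ to $[\min y_i,\max y_i]$ does not increase the objective. For a clipped vector, the objective equals a constant plus
$$\int_{\min y_i}^{\max y_i}J_{b(s)}(\{u\le s\})\,ds.$$
The sets $A(b(s))$ increase from $\emptyset$ to $V$ and are right-continuous in $s$. They are therefore the level sets of a vector, and this vector is the smallest clipped minimizer:
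$$\{v:\hat\beta_{1v}\le s\}=A(b(s)).\tag{B2}$$

Now let $0<h\le1$, and let $\mu,\mu'$ be bounded by 2 in absolute value, with $\mu'\ge\mu-h$. Put $f_v=\mu(t_v)+\Phi^{-1}(\tau_v)$, and define $f'_v$ likewise from $\mu'$. For $|s|\le2+\max_\Delta|\Phi^{-1}|$, set
$$T=\{v\in V_1:\mu'(t_v)<\mu(t_v)\},\qquad Q=\{v\in V_1:f'_v\le s<f_v\}\subset T.$$
Let $I$ be the set of subjects with a node in $Q$. Let $\pi_v$ be the probability under $\mu$, given the design, that $1\{\hat\beta_{1v}\le s\}\ne1\{f_v\le s\}$. Define $\pi'_v$ likewise under $\mu'$.

Lemma 1 below gives $|Q|\lesssim\sum_T(\pi_v+\pi'_v)$ whenever $|I|\le c_0h^{-2}$. Subjects are independent, so
$$E\big[|Q|\,1\{|I|>c_0h^{-2}\}\big]\le c_0^{-1}h^2E(|Q||I|)\le c_0^{-1}h^2(1+E|I|)\,E|Q|.$$
Consequently,
$$h^2(1+E|I|)\le c_0/2\quad\Longrightarrow\quad E|Q|\lesssim E\sum_{v\in T}(\pi_v+\pi'_v).\tag{B3}$$

For $B\subset[0,1]$, put
$$\mathcal E_\mu(B)=E_\mu\frac1N\sum_{t_v\in B}(\|\hat\beta_v-\beta^o_v\|\wedge1).$$
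This measure has total mass at most the risk under $\mu$, and it is unchanged when a constant is added to $\mu$. Over a bounded range of $s$, we have $\int E\sum_{t_v\in B}\pi_v\,ds\lesssim N\mathcal E_\mu(B)$.

*Part (a).* Let $h=c_*\max\{N^{-2/7},n^{-2/5}\}$ with $c_*$ small. For $\alpha\in[0,1]$ and $t_0\in[1/4,3/4]$, take
$$\mu(t)=\alpha(t-t_0),\qquad\mu'(t)=\mu(t)+(t-t_0)^2-h.$$
Every node of $T$ has $t_v\in B(t_0)=[t_0-\sqrt h,t_0+\sqrt h]$. Let $s$ range over a fixed nondegenerate closed interval in the interior of $\Phi^{-1}(\Delta)$.

The region that defines $Q$ has area $\asymp h^{3/2}$. Hence
$$E|Q|\asymp Nh^{3/2},\qquad h^2E|I|\lesssim\min\{Nh^{7/2},nh^{5/2}\}\le c_*^{5/2}.$$
So (B3) applies, and integration over $s$ gives
$$h^{3/2}\lesssim\mathcal E_{\alpha t}(B(t_0))+\mathcal E_{(\alpha-2t_0)t+t^2}(B(t_0)).$$
Integrate over $(\alpha,t_0)$, changing variables to $(\alpha-2t_0,t_0)$ in the second term. For a fixed mean function, the integral of $\mathcal E(B(t_0))$ over $t_0$ is at most $2\sqrt h$ times its risk. Thus $h^{3/2}\lesssim\sqrt h\,\sup\mathcal R$, which proves (a).

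*Part (b).* Take $h=c_*N^{-1/3}$, $\mu(t)=t$ and $\mu'=\mu-h$. For each $s$, we have $E|I|\le E|Q|\le Nh$, so (B3) applies. Over the permitted range of $s$, we have $\int E|Q|\,ds=Nh/p$. Therefore $h\lesssim\mathcal R$. ∎

**Lemma 1.** *In the setting above, there is $c_0>0$ such that $|I|\le c_0h^{-2}$ implies $|Q|\lesssim\sum_{v\in T}(\pi_v+\pi'_v)$.*

**Proof.** Condition on the design. With the same errors $\varepsilon_i$, define
$$\tilde b_i=1\{\mu(t_i)-2h\,1\{i\in I\}+\varepsilon_i\le s\},\qquad b'_i=1\{\mu'(t_i)+\varepsilon_i\le s\},\qquad F_v=1\{\tilde b_v\ne b'_v\}.$$
We have $\tilde b_v\ge b'_v$ on $Q$ and on $V_1\setminus T$. Also $EF_v\gtrsim h$ on $Q$, and $EF_v\lesssim h$ on $T$. All the Bernoulli probabilities are bounded away from 0 and 1. By independence of subjects,
$$E(F_v\mid\tilde b)\lesssim h,\qquad E(F_v\mid b')\lesssim h\qquad(v\in T).\tag{B4}$$

Let $\tilde M_v$ indicate that $1\{v\in A(\tilde b)\}\ne1\{f_v\le s\}$. Let $M'_v$ indicate that $1\{v\in A(b')\}\ne1\{f'_v\le s\}$. Put $H=A(b')\setminus A(\tilde b)$. If $v\in V_1$ and $\tilde M_v=M'_v=0$, then $v\in H$ exactly when $v\in Q$.

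By (B1), $\sum_{H\cap Q}F_v\le\sum_{(H\cap T)\setminus Q}F_v$. Adding $\sum_{Q\setminus H}F_v$ to both sides gives
$$\sum_{v\in Q}F_v\le\sum_{v\in T}F_v(\tilde M_v+M'_v).\tag{B5}$$

Let $\mathcal L$ be the likelihood ratio of the law of $\tilde b$ to the law of $b(s)$ under $\mu$. Let $\mathcal G=\{\mathcal L(\tilde b)\le2\}$. Since $a\le2(a-1)^2$ for $a\ge2$,
$$P(\mathcal G^c)\le2E_\mu(\mathcal L-1)^2\le2\{(1+Ch^2)^{|I|}-1\}.$$
For small $c_0$, (B4) therefore gives, on $Q$,
$$E(F_v1_{\mathcal G})\ge ch-ChP(\mathcal G^c)\gtrsim h.$$
By (B2), $E(\tilde M_v1_{\mathcal G})\le2\pi_v$ and $EM'_v=\pi'_v$. Multiply (B5) by $1_{\mathcal G}$, take expectations and use (B4). The result is $h|Q|\lesssim h\sum_T(\pi_v+\pi'_v)$. ∎

### B.2 The upper bound

**Proof of Theorem 2.** We work on the events of Lemmas 2 and 3 below. Edges then have length at most $3r$, degrees lie between $K$ and $CK$, and any two cells sharing a side form a clique.

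The optimality conditions provide subgradients $\hat\psi_v\in\partial\rho_{\tau_v}(\epsilon_v-x_v^\top\delta_v)$ and flows $\hat\sigma^j$ such that
$$x_{vj}\hat\psi_v=\operatorname{div}\hat\sigma^j_v,\qquad\hat\sigma^j_{vv'}(\hat\beta_{jv}-\hat\beta_{jv'})=|\hat\beta_{jv}-\hat\beta_{jv'}|.\tag{B6}$$

*Step 1: a first bound.* Only $O(1/r)$ of the $\asymp r^{-2}$ cells lie within distance $3r$ of $\Gamma$. Assumption 3 thus gives $\mathrm{Pen}(\beta^o)\lesssim Nr$.

Let $\bar u_W$ be the mean of a vector $u$ over $W$. If $W'$ equals $W$ or shares a side with it, then
$$\sum_{v'\in W'}|u_{v'}-\bar u_W|\le|W|^{-1}\sum_{v\in W,\,v'\in W'}|u_v-u_{v'}|.\tag{B7}$$
Split $\delta$ into its cell means and the deviations from them. Lemma 2(ii) and (B7) give, for large $\Lambda$,
$$\sum_v\psi_vx_v^\top\delta_v\le C\gamma D+\tfrac12\mathrm{Pen}(\delta).$$
Comparing the objective at $\hat\beta$ and at $\beta^o$ now yields
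$$\sum_vR_v+\mathrm{Pen}(\hat\beta)\lesssim Nr+\gamma D.\tag{B8}$$

*Step 2: oscillation within cells.* Put $u=\hat\beta_j$. If $\Lambda\ge3L$, then (B6) gives $|\sum_{v'\sim v}\hat\sigma^j_{vv'}|\le K/3$. So at least $K/3$ neighbors have $u_{v'}\ge u_v$, and at least $K/3$ have $u_{v'}\le u_v$. For every $v\in W$, it follows that
$$\tfrac K3|u_v-\bar u_W|\le\sum_{v'\sim v}|u_{v'}-\bar u_W|.$$
These neighbors lie in a rectangle of $O(1)$ cells around $W$. By chaining (B7), the right side is at most $C/K$ times the sum of the absolute differences of $u$ over the edges in that rectangle.

The rectangles have bounded overlap. The oscillations of $\beta^o$, multiplied by $K$, sum to $O(Nr)$. Therefore
$$K\sum_W\operatorname{osc}_W\lesssim\mathrm{Pen}(\hat\beta)+Nr\lesssim Nr+\gamma D.\tag{B9}$$

*Step 3: a sharper bound away from $\Gamma$.* Take $\beta^*$ and $\sigma^j$ from Lemma 3, and put $d=\hat\beta-\beta^*$. Then $\sum_v\|d_v\|\le D+CNr$. By (B6) and summation by parts,
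$$\begin{aligned}\sum_v\omega_v(\psi_v-\hat\psi_v)x_v^\top d_v={}&\sum_{j,v}\omega_v(x_{vj}\psi_v-\operatorname{div}\sigma^j_v)d_{jv}\\&+w\sum_j\sum_{\text{edges}}(\sigma^j-\hat\sigma^j)_{vv'}(\omega_vd_{jv}-\omega_{v'}d_{jv'}).\end{aligned}$$
Write the last factor as $\omega_v(d_{jv}-d_{jv'})+(\omega_v-\omega_{v'})d_{jv'}$, and note that $|\omega_v-\omega_{v'}|\le3r$. The second identity in (B6) implies
$$(\sigma^j-\hat\sigma^j)_{vv'}(d_{jv}-d_{jv'})\le|\beta^*_{jv}-\beta^*_{jv'}|-\sigma^j_{vv'}(\beta^*_{jv}-\beta^*_{jv'}).$$
By Lemma 3, the whole right side of the identity is at most $C(hD+Nh^2)$.

For the left side, put $r_1=L\sqrt p\,r$, so that $|x_v^\top(d_v-\delta_v)|\le r_1$. Convexity gives $(\psi_v-\hat\psi_v)x_v^\top\delta_v\ge R_v$. There are three cases.

- If $|x_v^\top\delta_v|\ge2r_1$, then $(\psi_v-\hat\psi_v)x_v^\top d_v\ge R_v/2$.
- If $|x_v^\top\delta_v|<2r_1<|\epsilon_v|$, both sides of that inequality vanish.
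- Otherwise $|\epsilon_v|\le2r_1$, and both sides are $O(r)$. By Lemma 2(ii), this happens at $O(Nr)$ nodes.

Thus
$$\sum_v\omega_vR_v\lesssim hD+Nh^2.\tag{B10}$$

*Step 4: combining the bounds.* Let $\omega_W$ be the infimum of $\omega$ on the cell $W$. For a constant $A\ge1$, apply Lemma 2(iii) with $a_W=1\wedge(Ah/\omega_W)$. Then $a_W^{-1}\le1+\omega_W/(Ah)$, and the area condition on $\Gamma$ gives
$$K\sum_Wa_W\lesssim N\int_\Omega\Big\{1\wedge\frac{42Ah}{\operatorname{dist}(z,\Gamma)}\Big\}dz\lesssim ANh\log n.$$
Summing over cells and using (B8)–(B10), we get
$$D\le C\{ANh\log n+(\gamma+A^{-1})D\},$$
where $C$ does not depend on $A$. Choose $A$ large. Since $\gamma\to0$, we obtain $D/N\lesssim r\log^2n$.

Finally, the $K$ nodes nearest to any $z$ lie within distance $Cr$. Each $\|\delta_v\|$ thus enters the integrated error with weight $O(r^2/K)=O(1/N)$. Averaging $\beta^o$ adds $O(r)$ by Assumption 3. ∎

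The next lemma collects the facts about cells used above.

**Lemma 2.** *With probability $1-O(n^{-2})$, the following hold for every cell $W$.*

*(i) $|W|\asymp K$, with absolute constants. The distance from any node to its $K$th nearest neighbor lies in $[r/2,3r]$.*

*(ii) $\|\sum_{v\in W}x_v\psi_v\|\lesssim\gamma K$, and $O(Kr)$ nodes of $W$ have $|\epsilon_v|\le2L\sqrt p\,r$.*

*(iii) For every minimizer and every $a\in[r,1]$,*
$$\sum_{v\in W}\|\delta_v\|\lesssim Ka+K\operatorname{osc}_W+a^{-1}\sum_{v\in W}R_v.$$

**Proof.** Parts (i) and (ii) follow from (A1) and a union bound, because $Kr\asymp r^{-1/2}\gg\log n$. For the radii, note that a disc of radius $r/2$ has expected count at most $K/4$. A disc of radius $3r$ centered in $\Omega$ has expected count at least $9K/4$.

For (iii), Assumption 2 gives $c_1\in(0,1/L]$ such that $P(|x_i^\top e|\ge c_1)\ge c_1$ for all unit vectors $e$. Call a node *active* for $(e,a)$ if
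$$|x_v^\top e|\ge c_1\quad\text{and}\quad0<\epsilon_v\operatorname{sgn}(x_v^\top e)\le c_1a/4.$$
The expected number of active nodes in $W$ is $\asymp Ka$. Apply (A1) to all cells, to all $e$ in a fixed $c_1/(4L)$-net of the sphere, and to dyadic $a$. By monotonicity in $a$, every cell then has at least $cKa$ active nodes for each such $e$ and every $a\in[r,1]$.

Fix $v_0\in W$ and put $b=\|\delta_{v_0}\|$. If $b<\max\{a,4L\operatorname{osc}_W/c_1\}$, then (iii) is immediate. Otherwise, take the point $e$ of the net nearest to $\delta_{v_0}/b$. Each active node satisfies $\operatorname{sgn}(x_v^\top e)\,x_v^\top\delta_v\ge c_1b/2$, and hence $R_v\ge c_1b/4$. So $\sum_WR_v\gtrsim Kab$, and (iii) follows. ∎

The last lemma constructs an approximate solution of the optimality conditions.

**Lemma 3.** *With probability $1-O(n^{-2})$, for each $j$ there are a flow $\sigma^j$ and a vector $\beta^*_j$, with $\max_v|\beta^*_{jv}-\beta^o_{jv}|\le r$, such that every node with $\omega_v>0$ satisfies*
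$$\omega_v|x_{vj}\psi_v-\operatorname{div}\sigma^j_v|\lesssim h,\tag{B11}$$
$$w\sum_{v'\sim v}\big\{|\beta^*_{jv}-\beta^*_{jv'}|-\sigma^j_{vv'}(\beta^*_{jv}-\beta^*_{jv'})\big\}\lesssim h^2.\tag{B12}$$

**Proof.** Replace $n$ by a Poisson$(n)$ number of subjects, and cap every nearest-neighbor radius at $3r$. It suffices to prove failure probability $O(n^{-3})$ in this model. Indeed, there are exactly $n$ subjects with probability $\gtrsim n^{-1/2}$, and the cap is inactive on the event of Lemma 2(i).

We use the Mecke formula [17, Theorem 4.1]. For a Poisson process $\Pi$ with intensity measure $\mathfrak m$, it states that
$$E\sum_{X\in\Pi}F(X,\Pi)=\int EF(X,\Pi\cup\{X\})\,\mathfrak m(dX).$$
Conditioning on a subject means adding it as in this formula.

Fix $j$. Let $g=\beta^o_j$ on the components where $\beta^o_j$ is nonconstant, and let $g(t,\tau)=\tau$ on the others. Put
$$\theta=C_0\sqrt r\log n,\qquad\eta=\theta r,\qquad S(b)=\operatorname{sgn}(b)\,1\{|b|>\eta\}.$$
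The constant $C_0$ is chosen in Step 5. No constant before that choice depends on it.

*Step 1: the mean edge kernel.* By (A1), with failure probability $O(n^{-90})$, all nodes at distance at least $2r$ from $\partial\Omega$ have nearest-neighbor radius $r\{1+O(\gamma)\}$.

Under (3), one node determines all node locations of its subject. For $\omega(z)>0$ and $s\in\mathbb R^2$, add two subjects with nodes at $z$ and $z+s$. Let $\kappa(s)$ be the probability that these two nodes are joined, with $\kappa(s)=0$ for $\|s\|>3r$.

The node pattern is the restriction to $\Omega$ of a translation-invariant pattern, namely Poisson vertical lines carrying uniformly shifted lattices. Hence $\kappa$ does not depend on $z$, and it is even. It is within $n^{-10}$ of $1\{\|s\|\le r\}$ unless $|\|s\|-r|\le C\gamma r$.

Define the odd function
$$G_z(a)=\frac\nu K\int\kappa(s)\,S\{ra-\nabla g(z)^\top s\}\,ds.$$
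Its derivative is $\nu r/(K\|\nabla g(z)\|)$ times the sum of the integrals of $\kappa$ over the two lines $\nabla g(z)^\top s=ra\pm\eta$. For $|a|\le1/(5L)$, these lines pass within $r/4$ of the origin. Each integral is then within 10% of $2r$. On this range, therefore,
$$G_z(a)=k_z\{a-q_z(a)\},\qquad k_z=\frac4{\pi\|\nabla g(z)\|},$$
where $q_z$ is odd and $0.1$-Lipschitz.

We will use the following observation twice. Changing the argument of $S$ by $O(\varepsilon r)$ affects the integrand only on strips of area $O(\varepsilon r^2)$. It thus changes the normalized integral by $O(\varepsilon)$.

*Step 2: absorbing the individual scores.* Give node $v$ the mark $\chi_v=(x_{vj},1\{\epsilon_v\le0\})$. At location $z=(t,\tau)$, its law $P_z$ is the product of the law of $x_{ij}$ and Bernoulli$(\tau)$. For $\chi=(x,b)$, put $\xi_z(\chi)=x(\tau-b)$. This function has $P_z$-mean zero, and $\xi_{z_v}(\chi_v)=x_{vj}\psi_v$.

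Consider the equation
$$\phi(\chi)=\frac{\xi_z(\chi)}{\Lambda k_z}+\int q_z\{\phi(\chi)-\phi(\chi')\}\,P_z(d\chi').$$
For large $\Lambda$, the right side maps the ball $\|\phi\|_\infty\le1/(10L)$ into itself, and it is a contraction with factor $0.2$. Let $\phi_z$ be its fixed point. Since $q_z$ is odd, $\phi_z$ has $P_z$-mean zero. Hence
$$\Lambda\int G_z\{\phi_z(\chi)-\phi_z(\chi')\}\,P_z(d\chi')=\xi_z(\chi).\tag{B13}$$

Along segments within a component, $P_z$ is Lipschitz in total variation. The quantities $\xi_z$, $k_z$ and $G_z$ are uniformly Lipschitz in $z$, the last by the observation in Step 1. The contraction property gives $\|\phi_z-\phi_{z'}\|_\infty\lesssim\|z-z'\|$ along such segments.

Define
$$g^*_v=g(z_v)+r\phi_{z_v}(\chi_v),\qquad\sigma^0_{vv'}=S(g^*_v-g^*_{v'}),\qquad\zeta_v=x_{vj}\psi_v-\operatorname{div}\sigma^0_v.$$

*Step 3: the residuals.* Let $\omega_v>0$, and write $z=z_v$. If $z_{v'}=z+s$ with $\|s\|\le3r$, then
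$$g^*_v-g^*_{v'}=r\{\phi_z(\chi_v)-\phi_z(\chi_{v'})\}-\nabla g(z)^\top s+O(r^2).\tag{B14}$$
Condition on the subject of $v$. Its other nodes contribute $O(1/K)=O(r)$ to $\operatorname{div}\sigma^0_v$. By the Mecke formula, the other subjects contribute in expectation
$$w\nu\iint\kappa(s)\,S(g^*_v-g^*_{v'})\,P_{z+s}(d\chi_{v'})\,ds.$$
Replacing $P_{z+s}$ by $P_z$ costs $O(r)$. By the observation in Step 1, so does dropping the remainder in (B14). Equation (B13) now gives
$$|E(\zeta_v\mid\text{subject of }v)|\lesssim r.\tag{B15}$$

By Step 1 and (A1), the neighbors of $v$ differ from the nodes within distance $r$ by $O(\gamma K)$ nodes. Replacing $\kappa$ by the indicator of that disc changes the preceding integral by $O(\gamma)$. The sum over the disc is itself covered by (A1). Also, (B14) shows that $O(K\theta)$ nodes within distance $3r$ are expected to satisfy $|g^*_v-g^*_{v'}|\le\eta$.

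Thus, with failure probability $O(n^{-80})$, all nodes with $\omega_v>0$ satisfy
$$|\zeta_v|\lesssim\gamma,\qquad\#\{v'\sim v:|g^*_v-g^*_{v'}|\le\eta\}\lesssim K\theta.\tag{B16}$$

*Step 4: averaging along level curves.* Divide the $t$-axis into intervals of length $r/(50L^2)$. Group these into slabs of $M=\lceil r^{-1/2}\rceil$ consecutive intervals. A slab has width $\ell\asymp\sqrt r$.

For a slab $[t_0,t_0+\ell)$, let $J$ be a component of $\{\tau\in\Delta:\operatorname{dist}((t_0,\tau),\Gamma)>2\ell\}$. The rectangle $[t_0,t_0+\ell)\times J$ lies in one component of $\Omega\setminus\Gamma$, and $\omega>0$ on it. Let $k$ be an integer such that $k\eta=g(t_0,\tau)$ for some $\tau\in J$ at distance at least $2L^2\ell$ from the ends of $J$. The nodes of the rectangle with $g^*_v\in[k\eta,(k+1)\eta)$ form a *fiber*.

The fibers are disjoint, and there are $O(n)$ of them. Since $|\partial_tg|\le L$ and $|\partial_\tau g|\ge1/L$, they contain every node farther than $(3+4L^2)\ell$ from $\Gamma$.

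The intervals of the slab cut a fiber into blocks $B_1,\dots,B_M$. For fixed $t$ and $\chi$, the map $\tau\mapsto g(t,\tau)+r\phi_{(t,\tau)}(\chi)$ is monotone and bi-Lipschitz on $J$. Its range contains $[k\eta,(k+1)\eta)$. The mark laws have densities bounded above and below with respect to one another. Hence $E|B_l|\asymp K\theta$, and (A1) gives $|B_l|\asymp K\theta$ for all blocks.

Two nodes in the same block or in consecutive blocks satisfy $|t_v-t_{v'}|\le r/(25L^2)$ and
$$|\tau_v-\tau_{v'}|\le L\Big\{\eta+\frac r{5L}+\frac r{25L}\Big\}<\frac r4.$$
They are therefore joined, and $\sigma^0$ vanishes on their edge.

Put $Z_l=\sum_{v\in B_l}\zeta_v$. Membership in $B_l$ depends only on a node's own subject. So (B15) gives $|EZ_l|\lesssim K\theta r$. By (B16), $|Z_l|\le CK\theta\gamma$ outside an event of probability $O(n^{-80})$. Since $EZ_l^2\lesssim n^6$, truncating $Z_l$ at this bound changes its mean by $O(n^{-30})$.

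The variable $Z_l$ depends only on subjects whose index lies within $6r$ of the $l$th interval. The $Z_l$ therefore split into $O(1)$ classes of independent variables. This is the step that needs level curves to run across the index rather than along the level. Hoeffding's inequality gives, with failure probability $O(n^{-3})$ and for all fibers,
$$\max_{l\le M}|Z_1+\dots+Z_l|\lesssim K\theta\{Mr+\gamma(M\log n)^{1/2}\}\lesssim K\theta\sqrt r\log n.$$
Let $\bar\zeta$ be the mean of $\zeta$ over the fiber, and put $F_l=\sum_{l'\le l}(Z_{l'}-|B_{l'}|\bar\zeta)$. Then $F_0=F_M=0$, and
$$|\bar\zeta|\lesssim h,\qquad|F_l|\lesssim K\theta\sqrt r\log n.\tag{B17}$$

*Step 5: correcting the flow.* In each fiber, define an antisymmetric array by
$$\sigma^1_{vv'}=\frac{\zeta_v-\zeta_{v'}}{w|B_l|}\quad(v,v'\in B_l),\qquad\sigma^1_{vv'}=\frac{F_l}{w|B_l||B_{l+1}|}\quad(v\in B_l,\ v'\in B_{l+1}).$$
Set $\sigma^1=0$ on all other edges. By (B16) and (B17), the two kinds of entries are $O(\gamma/\theta)=o(1)$ and $O(\sqrt r\log n/\theta)=O(1/C_0)$. Choose $C_0$ so that both are at most 1 in absolute value. The supports of $\sigma^0$ and $\sigma^1$ are disjoint, so their sum is a flow, which we take as $\sigma^j$.

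For $v\in B_l$,
$$\operatorname{div}\sigma^1_v=\zeta_v-\frac{Z_l}{|B_l|}+\frac{F_l-F_{l-1}}{|B_l|}=\zeta_v-\bar\zeta.$$
The residual on a fiber is thus $\bar\zeta=O(h)$. Off the fibers, $\omega_v|\zeta_v|\lesssim\ell\gamma\lesssim h$. This proves (B11).

Finally, put $\beta^*_{jv}=g^*_v$ on the components where $\beta^o_j$ is nonconstant, and $\beta^*_{jv}=\beta^o_{jv}$ on the others. All neighbors of a node with $\omega_v>0$ lie in its own component. On a constant component, every term of (B12) is zero. On a nonconstant one, a term is zero unless $|g^*_v-g^*_{v'}|\le\eta$, and then it is at most $2\eta$. By (B16), the sum is $O(wK\theta\eta)=O(\theta^2r)=O(h^2)$. ∎

**Proof of Corollary 1.** Put $u_{jv}=\beta_{jv}+(L+1)\tau_v$ and $f_j=\beta^o_j+(L+1)\tau$. The objective becomes
$$\sum_v\rho_{\tau_v}\{\epsilon_v-x_v^\top(u_v-f(z_v))\}+\mathrm{Pen}(u).$$
The function $f$ satisfies all of Assumption 3 with constant $2L+1$. The proof of Theorem 2 uses the conditions on the errors and on the target separately, so it applies with $f$ in place of $\beta^o$. Since $\hat u-f=\hat\beta-\beta^o$, the result follows. ∎
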